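\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{\huge{Exact Optimization of Smooth, Strongly Concave Utilities at Rate $\tilde O(1/t)$ via Synchronized CSMA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the distributed allocation of carriers and transmission rates in a wireless network where a link can learn only whether a transmission it wants to start is compatible with those in progress. For this model Andrews and Zhang gave a CSMA (carrier-sense multiple access) algorithm that converges, at an unspecified speed, to within $O(1/V)$ of the optimal utility. Its access parameters are exponential in $V$.

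In this paper we give an algorithm with no utility gap and with a rate of convergence that is the same for all networks. Links repeat a periodic plan and use carrier sensing to slide the endpoints of their transmissions. They exchange no messages, but they need ideal sensing, a common clock and slots of shrinking length. Suppose that feasible schedules are closed under taking subsets, and that the utility has a continuous negative second derivative on $[0,\infty)$. Then, almost surely, the service in every sufficiently late frame $t$ is within $(\log t)^{O(1)}/t$ of the optimal utility. The network affects only the length of the transient, which may be very long. Logarithmic utility is covered if a positive lower bound on the optimal throughputs is known.
\end{abstract}

\section{Introduction}

Wireless links that interfere with one another have to take turns. In a cellular system with many small cells there may be no planner to arrange the turns, and no convenient way for the basestations to negotiate them. Carrier-Sense Multiple Access (CSMA) is attractive in this situation, since a transmitter only has to test whether the medium is available.

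Jiang and Walrand \cite{JW} and Liu et al.\ \cite{Liu} showed that adaptive CSMA can approximately maximize network utility. Andrews and Zhang \cite{AZ} extended this to a set $\cC$ of carriers, each with several transmission rates and a general family $\cN_c$ of feasible schedules. Their main theorem \cite[Theorem 4]{AZ} states that an algorithm called MMUO converges to throughputs whose utility falls short of the optimum by at most
\begin{equation}
|\cC|\log|\cup_c\cN_c|\,/\,V. \label{eq:old}
\end{equation}
Here $V$ is a parameter of the algorithm. No speed of convergence is given.

To make (\ref{eq:old}) equal to $\epsilon$ one needs access parameters that are exponential in $1/\epsilon$. The same cost appears elsewhere in this line of work. Liu et al.\ discuss channel holding times exponential in $1/\epsilon$, and the $\epsilon$-optimal algorithm of Jiang, Shah, Shin and Walrand \cite[Theorem 4]{JSSW} has an update period exponential in $1/\epsilon$. The later message-free algorithms that we know of also stop at an approximation, or require target rates as input (see Section~\ref{s:prev}).

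Our main result, Theorem~\ref{t:main}, removes both the gap and the exponential dependence on $1/\epsilon$. We keep the continuous-time model and the feasibility oracle of \cite{AZ}, and we assume that the utility $U$ has a continuous negative second derivative on $[0,\infty)$. We give a synchronized algorithm for which, almost surely, the utility of the service in frame $t$ is eventually within
\[
21(\log_2 t)^{36}/t
\]
of the exact optimum. The guarantee applies to each frame separately. Hence every link with positive optimal throughput is eventually served in every frame. A link accesses the channel $O(\log^2t)$ times in frame $t$, so the rate is not obtained by running a Markov chain at high speed. On a fixed network, accuracy $\epsilon$ costs $\tilde O(1/\epsilon)$ channel accesses in total, where $\tilde O$ hides logarithmic factors.

Tuning the parameters of ordinary CSMA cannot achieve this. On a complete bipartite conflict graph with $w$ links per side and an increasing utility, any fixed parameters with a small gap $\epsilon$ need $\Omega(\epsilon^{-(w-1)})$ transmissions merely to pass the channel from one side to the other.

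The idea is as follows. The bound (\ref{eq:old}) is an entropy divided by an inverse temperature. MMUO makes it small by lowering the temperature, which slows the dynamics. We reduce the entropy instead. A frame is cut into $M$ slots, each of which remembers its schedule from the previous frame. A link may join or leave a slot only if this moves an endpoint of one of its transmissions. The number of endpoints is then conserved, and the entropy per slot is $\tilde O(1/M)$ at a constant temperature. Most of the proof goes into showing that these constrained dynamics gain utility quickly. We never need them to mix.

The result is asymptotic. Our bound on the transient depends on the network and is very large, and we have not optimized the powers of $\log t$. The algorithm also relies on accurate timing much more heavily than MMUO does. The paper is organized in the following way.
\begin{itemize}
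\item Section~\ref{s:model} states the model and our assumption on $U$.
\item Sections~\ref{s:algo} and \ref{s:analysis} present and analyze the algorithm.
\item Section~\ref{s:lower} gives two lower bounds for increasing utilities. One is the bound on ordinary CSMA above. The other shows that the time-averaged service of an algorithm that ever leaves the network silent has gap $\Omega(1/t)$.
\item Section~\ref{s:imp} treats logarithmic utility, power budgets and slots of fixed length.
\item Section~\ref{s:prev} reviews related work and credits the techniques that we borrow.
\end{itemize}

\section{Abstract Model}
\label{s:model}

There are finite sets $\cL$ of links, $\cC$ of carriers and $\cR$ of positive rates. A {\em transmission} is a triple $e=\langle\ell,r,c\rangle$ in $\cE=\cL\times\cR\times\cC$, and we put $n=|\cE|$. A {\em schedule} is a set of transmissions. The feasible schedules form a fixed nonempty family $\cN$ that is closed under taking subsets.

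The model of \cite{AZ} is the case in which a schedule is feasible when its restriction to each carrier $c$ lies in $\cN_c$. Closure under subsets is implicit there, because transmissions end without any check. We do not assume that conflicts are pairwise.

Time is continuous and is divided into frames $t=1,2,\ldots$ of unit length. The links have a common clock and always have data to send. They do not know $\cN$ or the number of links. At any instant a link may ask an {\em oracle} whether one of its own transmissions can be added to the schedule in progress. It observes nothing else about the other links.

Let $\vec r(m)$ be the vector whose $\ell$th entry is the total rate of link $\ell$ in schedule $m$. Let $\Gamma$ be the convex hull of $\{\vec r(m):m\in\cN\}$. The problem is to attain
\begin{equation}
F^*=\max_{\gamma\in\Gamma}F(\gamma),\qquad F(\gamma)=\sum_{\ell\in\cL}U(\gamma_\ell). \label{eq:opt}
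\end{equation}
This is problem (1) of \cite{AZ}, written in terms of total link throughputs. We make one assumption.
\begin{enumerate}
\item[$(A)$] $U$ is twice continuously differentiable on $[0,\infty)$ and $U''<0$.
\end{enumerate}
Since $\Gamma$ is compact, there are then constants $0<\alpha\le\beta$ such that for all $x,y\in\Gamma$,
\begin{align}
F(y)&\le F(x)+\nabla F(x)\cdot(y-x)-\tfrac{\alpha}{2}\|y-x\|^2, \label{eq:strong}\\
F(y)&\ge F(x)+\nabla F(x)\cdot(y-x)-\tfrac{\beta}{2}\|y-x\|^2. \label{eq:smooth}
\end{align}
In particular (\ref{eq:opt}) has a unique maximizer $\gamma^*$.

The {\em service} $S[t]\in\Gamma$ is the time average over frame $t$ of the rate vector of the schedule in progress. We write $\bar S[t]=\frac1t\sum_{i\le t}S[i]$.

\section{Multi-carrier, multi-rate endpoint sliding}
\label{s:algo}

We begin with the routine {\sc Slide} (Algorithm~\ref{alg:slide}), which takes the place of the random access routine in \cite{AZ}. A frame consists of $M$ equal slots. A {\em plan} is a sequence $\omega=(m_0,\ldots,m_{M-1})$ of feasible schedules, and we set $m_M=m_0$. During slot $s$ the transmissions in $m_s$ are active. At a slot boundary, departing transmissions stop before arriving ones start. The planned throughput is
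\[
x(\omega)=\frac1M\sum_{s=0}^{M-1}\vec r(m_s).
\]
Each link stores only the part of the plan that concerns its own transmissions. This is enough for link $\ell$ to know the current value of $x_\ell$.

A {\em switch} is a pair $(e,s)$ with $0\le s<M$ such that $e$ belongs to exactly one of $m_s$ and $m_{s+1}$. A pair $(e,s)$ with $1\le s<M$ is {\em movable} if $e$ belongs to exactly one of $m_{s-1}$ and $m_{s+1}$. To {\em flip} $(e,s)$ is to change the membership of $e$ in $m_s$. Flipping a movable pair shifts one switch of $e$ by one slot, so it does not change the number of switches.

\begin{algorithm}[tbp]
\caption{{\sc Slide}($e=\langle\ell,r,c\rangle$, $s$, $\rho$)}
\label{alg:slide}
\begin{algorithmic}
\IF{$(e,s)$ is movable and a coin of bias $\rho$ shows heads}
\STATE wait until a uniformly random instant of slot $s$
\STATE $\sigma\leftarrow-1$ if $e\in m_s$, and $\sigma\leftarrow1$ otherwise
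\IF{$\sigma=-1$ or the oracle admits $e$}
\STATE $z\leftarrow M\,[\,U(x_\ell+\sigma r/M)-U(x_\ell)\,]$
\STATE with probability $\min\{1,\exp(z)\}$, flip $(e,s)$ and start or stop $e$ at once
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

A flip takes effect immediately and stays in the plan for later frames. The schedule in progress during slot $s$ is therefore always the current $m_s$, and the oracle tests exactly whether $m_s\cup\{e\}\in\cN$. Almost surely no two attempts coincide, so feasibility is preserved. Note that $z$ is close to $\pm rU'(x_\ell)$. Up to sign, this is the exponent that MMUO uses in equilibrium when $V=1$.

The full algorithm, MMES (multi-carrier multi-rate endpoint sliding), is Algorithm~\ref{alg:mmes}. It runs in rounds, and the frames of round $k$ have
\[
M_k=2^{1+\lceil\sqrt k\rceil}
\]
slots. The ratio $M_k/M_{k-1}$ is $1$ or $2$. In the opening frame of a round the links contend afresh for slot $0$. We call the resulting schedule $m_0$ the {\em seed}. It stays fixed during the round, and it spreads to other slots only through {\sc Slide}. The remainder of the round consists of {\em steps} of two frames each.

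\begin{algorithm}[tbp]
\caption{MMES}
\label{alg:mmes}
\begin{algorithmic}
\STATE begin with $M_0=2$ empty slots
\FOR{round $k=1,2,\ldots$}
\STATE if $M_k>M_{k-1}$, split every slot into two slots with the same schedule
\STATE {\em opening frame:} set $m_0\leftarrow\emptyset$; each $e$, with probability $1/2$, asks the oracle at a uniformly random instant of slot $0$, and starts and joins $m_0$ if admitted
\FOR{$k^{13}M_k$ steps}
\STATE {\em one frame:} {\sc Slide}$(e,s,k^{-2})$ for all $e$ and odd $s$
\STATE {\em one frame:} {\sc Slide}$(e,s,k^{-2})$ for all $e$ and even $s\ne0$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{s:analysis}

Constants, including those in $O(\cdot)$, depend only on $\cE$, $\cN$ and $U$. Let $N=|\cN|$, let $D$ be the Euclidean diameter of $\Gamma$, and let $b=D\max_\Gamma\|\nabla F\|$.

Every lemma below concerns a round $k\ge k_0$, where $k_0$ is a sufficiently large constant. We abbreviate
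\[
M=M_k,\qquad K=2nk,\qquad T=k^{13}M.
\]
We often use that $\log M=\Theta(\sqrt k)$. In particular $M$ eventually exceeds any fixed power of $k$.

\subsection{{\sc Slide} within One Round}

Define the potential of a plan by
\[
\Phi(\omega)=M\,F(x(\omega)).
\]
Replacing the schedule of one slot by another feasible schedule changes $x$ by at most $D/M$ and $\Phi$ by at most $b$.

Splitting slots creates no switches, and a new seed creates at most two for each $e$. In round $k$ each $e$ therefore has at most $2k$ switches, and there are at most $K$ in total.

A frame updates slots of one parity only. The movable pairs in those slots are determined by the other slots, so they do not change during the frame. If $(e,s)$ is movable then $(e,s-1)$ or $(e,s)$ is a switch. Hence a frame has at most $2k$ such pairs for each $e$, and at most $K$ flips in all.

Fix the seed, and let $\Omega$ be the set of plans with this seed and at most $K$ switches. Let $\omega_0$ be the plan after the opening frame and $\omega_i$ the plan after $i$ steps. Then $\omega_0,\ldots,\omega_T$ is a Markov chain on $\Omega$, whose transition matrix we call $P$. In any frame $t$ of the round, the schedule in progress agrees with some $\omega_i$ outside at most $2K$ slots. For that $i$,
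\begin{equation}
|M\,F(S[t])-\Phi(\omega_i)|\le 2Kb. \label{eq:service}
\end{equation}
For $\omega,\omega'\in\Omega$ we write $\omega\sim\omega'$ if they differ by the flip of one movable pair.

\begin{lemma}
\label{l:chain}
The distribution $\pi(\omega)\propto\exp\Phi(\omega)$ on $\Omega$ satisfies $\pi P=\pi$. Moreover $|\Omega|\le e^{k^2/4}$, $P(\omega,\omega)\ge1/2$, and $P(\omega,\omega')\ge e^{-b}/(2k^2)$ whenever $\omega\sim\omega'$.
\end{lemma}

\begin{proof}
Flipping $(e,s)$ does not affect whether $(e,s)$ is movable. The number $z$ in {\sc Slide} is exactly the resulting change in $\Phi$. So each call of {\sc Slide} is a Metropolis update that satisfies detailed balance for $\pi$. We may draw the waiting times of all pairs in advance. A step then applies these updates in an order independent of the plan, and so it preserves $\pi$.

A plan is determined by its seed and its switches. Thus $|\Omega|\le(nM+1)^K=\exp(O(k^{3/2}))$.

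At most $2K$ coins of bias $\rho=k^{-2}$ are tossed in a step. All show tails with probability at least $(1-\rho)^{2K}\ge1/2$. To move from $\omega$ to $\omega'$ it suffices that only the relevant coin shows heads and that the flip is accepted. This has probability at least $\rho e^{-b}(1-\rho)^{2K}$.
\end{proof}

The chain need not be irreducible or reversible, and we use neither property.

\subsection{MMES}

We can now state the main result.

\begin{theorem}
\label{t:main}
Consider the model of Section~\ref{s:model} under assumption $(A)$. There are constants $C,\kappa>0$ and a random frame $\tau$, with $\Pr[\tau>t]\le C\exp(-\kappa\log^2t)$, such that MMES satisfies
\begin{equation}
0\le F^*-F(S[t])\le\frac{21(\log_2t)^{36}}{t}\qquad\forall t\ge\tau. \label{eq:main}
\end{equation}
Further, $S[t]\to\gamma^*$ almost surely, and
\begin{equation}
F^*-F(\bar S[t])=O\big(t^{-1}\log^{37}t\big) \label{eq:avg}
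\end{equation}
almost surely and in expectation. In frame $t$ each link makes $O(\log^2t)$ oracle calls and starts $O(\log^2t)$ transmissions.
\end{theorem}

The proof has four steps. The first shows that the potential is unlikely to fall. The second finds a short sequence of improvements for any plan that uses its own schedules in poor proportions. The third converts such sequences into a bound on the time that the chain needs to improve. The fourth shows that a constant number of lucky seeds suffices to reach the optimum.

The first step follows from the invariance of $\pi$ and the small size of $\Omega$.

\begin{lemma}
\label{l:noloss}
From any $\omega_0$, with probability at least $1-e^{-k^2/2}$,
\begin{equation}
\Phi(\omega_j)\ge\Phi(\omega_i)-k^2\qquad\forall\, 0\le i\le j\le T. \label{eq:noloss}
\end{equation}
\end{lemma}

\begin{proof}
Invariance gives $P^{j-i}(\omega,\omega')\le\pi(\omega')/\pi(\omega)$. A given pair $i<j$ therefore violates (\ref{eq:noloss}) with probability at most $|\Omega|e^{-k^2}\le e^{-3k^2/4}$. There are at most $T^2=\exp(O(\sqrt k))$ pairs.
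\end{proof}

For the second step, let $\cM\subseteq\cN$ be nonempty, and let $v(\cM)$ be the maximum of $F$ over the convex hull of $\{\vec r(m):m\in\cM\}$. Let $\cM(\omega)$ be the set of schedules that occur in $\omega$. The {\em slack} of $\omega$ is
\[
\Delta(\omega)=M\,v(\cM(\omega))-\Phi(\omega)\ \ge\ 0.
\]
Cut the sequence $m_0,\ldots,m_M$ into {\em blocks}, that is, maximal runs of equal schedules. There are at most $K+1$ blocks. A {\em transfer} shortens a donor block of length at least two by one slot and lengthens a receiver block by one slot, keeping the order of the blocks. It preserves the seed and the number of switches. If the receiver carries schedule $a$ and the donor carries $a'$, it adds $(\vec r(a)-\vec r(a'))/M$ to $x$.

\begin{lemma}
\label{l:transfer}
Let $\omega\in\Omega$ and $\Delta(\omega)\ge d\ge k^4$. There are a donor, a receiver and an integer $1\le u\le k^3\sqrt{M/d}$ such that $u$ successive transfers between them are possible. The potential is at least $\Phi(\omega)$ after each transfer, and at least $\Phi(\omega)+k^2$ after the last.
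\end{lemma}

\begin{proof}
Put $x=x(\omega)$, $\cM=\cM(\omega)$ and $g=\Delta(\omega)/M$. Let $p_m$ be the fraction of the $M$ slots that carry $m$, and let $y$ attain $v(\cM)$. Optimality of $y$ gives $\nabla F(y)\cdot(x-y)\le0$. By (\ref{eq:strong}), $\|x-y\|\le\sqrt{2g/\alpha}$.

We use Hoffman's bound \cite{Hoffman}: for every matrix $B$ there is a constant $H$ such that the $\ell_1$ distance from any point $p$ to any nonempty set $\{p':Bp'\le q\}$ is at most $H\|(Bp-q)_+\|$. Apply it to the set of probability vectors $p'$ on $\cM$ with $\sum_mp'_m\vec r(m)=y$. There are finitely many choices of $\cM$, so we obtain such a $p'$ with $\|p'-p\|_1\le C_1\sqrt g$ for a constant $C_1$.

Let $Z=\|p'-p\|_1/2$, which is positive since $g>0$. For $a,a'\in\cM$ define
\begin{align*}
z_{aa'}&=(p'_a-p_a)_+\,(p_{a'}-p'_{a'})_+\,/\,Z,\\
\delta_{aa'}&=\nabla F(x)\cdot(\vec r(a)-\vec r(a')).
\end{align*}
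Then $0\le z_{aa'}\le\min\{p_{a'},C_1\sqrt g\}$. By concavity,
\[
g\le\nabla F(x)\cdot(y-x)=\sum_{a,a'}z_{aa'}\delta_{aa'}.
\]
Some term is at least $g/N^2$. For this pair, $\delta=\delta_{aa'}$ satisfies
\begin{equation}
\frac{\sqrt g}{C_1N^2}\le\delta\le b,\qquad p_{a'}\delta\ge\frac{g}{N^2}. \label{eq:delta}
\end{equation}

Take any block carrying $a$ as the receiver. Take a longest block carrying $a'$ as the donor, and let $\nu\ge Mp_{a'}/(K+1)$ be its length. Since $Mg\ge k^4$ and $k$ is large,
\[
\nu\delta\ge\frac{k^4}{N^2(K+1)}\ge4k^2.
\]
Let $u=\lceil2k^2/\delta\rceil$. Then $u\delta\le3k^2$ and $(u+1)\delta\le4k^2$. So $u\le\nu-1$, and the transfers are possible. Also $u\le3C_1N^2k^2/\sqrt g\le k^3\sqrt{M/d}$.

Finally, (\ref{eq:delta}) gives
\[
\beta D^2u\delta\le3\beta D^2k^2\le k^4/(C_1N^2)^2\le M\delta^2,
\]
so $\beta D^2u\le M\delta$. By (\ref{eq:smooth}), $i\le u$ transfers raise the potential by at least $i\delta-\beta D^2i^2/(2M)\ge i\delta/2$. For $i=u$ this is at least $k^2$.
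\end{proof}

A transfer may involve many links, and the algorithm does not coordinate them. The third step shows that the chain makes comparable progress anyway. We use canonical paths, with the difference that each path only has to lead to a much heavier plan.

\begin{lemma}
\label{l:exit}
Let $A\subseteq\Omega$, $\bar\omega\in A$, $d\ge k^4$ and $h\ge2k^2$. Suppose that $\Delta\ge d$ and $\Phi\le\Phi(\bar\omega)+h$ throughout $A$. Then, with probability at least $1-e^{-k^2/2}$, the chain with matrix $P$ started at $\bar\omega$ leaves $A$ within $\lceil k^{12}Mh/d\rceil$ steps.
\end{lemma}

\begin{proof}
{\em Paths.} We first express one transfer as a sequence of flips. Suppose that the receiver lies to the left of the donor; the other case is the mirror image. Begin with the donor as the current block. Its first slot $s$ satisfies $1\le s<M$ and $m_s=m_{s+1}$. Thus $(e,s)$ is movable for every $e$ on which $m_{s-1}$ and $m_s$ differ. Turn $m_s$ into $m_{s-1}$ by performing the removals first and the additions afterwards. Each intermediate schedule is a subset of one of these two schedules, so it is feasible. The preceding block has now gained a slot and has length at least two. Make it the current block, and repeat until the receiver has gained a slot.

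This uses at most $K$ flips, one for each switch between the two blocks, and no pair is flipped twice. At any moment the multiset of schedules differs from the one before the transfer only in that one copy of the donor's schedule has been replaced. The potential therefore stays within $b$ of its value before the transfer.

Let $W=k^3\sqrt{M/d}$. Lemma~\ref{l:transfer} now assigns to each $\omega\in A$ a path of at most $KW$ flips, ending at a plan $\omega^+$. For every plan $\zeta$ on this path,
\begin{equation}
\pi(\omega)\le e^b\pi(\zeta),\qquad\mbox{and}\qquad\pi(\omega)\le e^{-k^2}\pi(\omega^+). \label{eq:weights}
\end{equation}

{\em Congestion.} We claim that a given flip $\zeta\to\zeta'$ occurs at most $(K+1)^2W$ times on all the paths together. It suffices to recover $\omega$ from the flip, the indices of the donor and receiver blocks, and the number $i$ of transfers already completed.

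The flip identifies the slot $s$. Reset slot $s$ of $\zeta$ to the schedule of its neighbor on the donor's side. This gives the plan as it was just before the rewriting of slot $s$ began. That plan has the same sequence of block schedules as $\omega$. Its block lengths arise from those of $\omega$ by moving $i$ slots from the donor to the receiver, and one slot from the donor to the block containing $s$. So $\omega$ is determined.

{\em Contraction.} For $\phi:\Omega\to\mathbb R$ let $\|\phi\|_\pi^2=\sum_\omega\pi(\omega)\phi(\omega)^2$, and let
\[
Q(\phi)=\sum_{\zeta\sim\zeta'}\pi(\zeta)\,(\phi(\zeta)-\phi(\zeta'))^2,
\]
where the sum is over ordered pairs. Suppose that $\phi$ vanishes outside $A$. For $\omega\in A$, the Cauchy--Schwarz inequality gives
\[
\phi(\omega)^2\le2\phi(\omega^+)^2+2KW\sum_{\zeta\to\zeta'}(\phi(\zeta)-\phi(\zeta'))^2,
\]
with the sum taken along the path of $\omega$. Multiply by $\pi(\omega)$ and sum over $A$. By (\ref{eq:weights}) and the congestion bound,
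\[
\|\phi\|_\pi^2\le2|\Omega|e^{-k^2}\|\phi\|_\pi^2+2e^b(K+1)^3W^2Q(\phi).
\]
The first coefficient on the right is at most $1/2$. Hence $\|\phi\|_\pi^2\le O(k^9M/d)\,Q(\phi)$.

Next, the variance of $\phi$ under the distribution $P(\zeta,\cdot)$ is at least
\[
P(\zeta,\zeta)\sum_{\zeta'}P(\zeta,\zeta')(\phi(\zeta)-\phi(\zeta'))^2.
\]
Since $\pi P=\pi$, the $\pi$-average of this variance equals $\|\phi\|_\pi^2-\|P\phi\|_\pi^2$. By Lemma~\ref{l:chain} the latter is therefore at least $e^{-b}Q(\phi)/(4k^2)$. For large $k$ we conclude that
\begin{equation}
\|P\phi\|_\pi^2\le e^{-\eta}\|\phi\|_\pi^2,\qquad\eta=\frac{2d}{k^{12}M}. \label{eq:contract}
\end{equation}

{\em Exit time.} Let $\psi_i(\omega)$ be the probability that the chain started at $\omega$ lies in $A$ at times $0,\ldots,i$. Then $\psi_0=1_A$ and $\psi_{i+1}=1_A\cdot P\psi_i$. By (\ref{eq:contract}),
\[
\psi_i(\bar\omega)^2\le e^{-\eta i}\,\frac{\pi(A)}{\pi(\bar\omega)}\le e^{-\eta i}\,|\Omega|\,e^{h}.
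\]
For $i\ge k^{12}Mh/d$ this is at most $e^{-h+k^2/4}\le e^{-k^2}$.
\end{proof}

A plan with small slack can still be poor, since it may lack useful schedules. Sliding can also destroy schedules that were present earlier. The fourth step handles both problems by using the fact that $v(\cdot)$ takes only finitely many values.

List these values as $v_1<\cdots<v_J=F^*$. Put $v_0=v_1-1$ and $\theta=\min_{1\le j\le J}(v_j-v_{j-1})$. By concavity every plan has $F(x(\omega))\ge\min_mF(\vec r(m))\ge v_1$. Since $v(\cM(\omega))\ge F(x(\omega))$, we also have
\begin{equation}
\Phi(\omega)>Mv_{j-1}\ \Longrightarrow\ \Delta(\omega)\ge Mv_j-\Phi(\omega). \label{eq:band}
\end{equation}

Let $x^k$ be the planned throughput at the end of round $k$. The {\em level} $j_k$ is the largest $j\ge1$ for which $F(x^k)\ge v_j-2k^4/M_k$. We call the seed of round $k$ {\em good} if it maximizes $\nabla F(x^{k-1})\cdot\vec r(m)$ over $m\in\cN$.

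\begin{lemma}
\label{l:round}
Condition on the history up to the end of the opening frame of round $k$, and let $j=j_{k-1}$. With probability at least $1-e^{-k}$ all of the following hold.
\begin{enumerate}
\item[(a)] $F(S[t])\ge v_j-7k^4/M$ in every frame $t$ of the round.
\item[(b)] $j_k\ge j$.
\item[(c)] If $j<J$ and the seed is good, then $j_k\ge j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:noloss} once, and Lemma~\ref{l:exit} at no more than $k/2+1$ stopping times. By the strong Markov property, the probability that any application fails is at most $(k/2+2)e^{-k^2/2}\le e^{-k}$. We argue on the event that none fails.

Splitting slots preserves $x$, the new seed affects one slot, and $M\le2M_{k-1}$. Hence
\begin{equation}
\Phi(\omega_0)\ge Mv_j-4k^4-b\ge Mv_j-5k^4. \label{eq:start}
\end{equation}
Part (a) follows from (\ref{eq:start}), (\ref{eq:noloss}) and (\ref{eq:service}).

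For the other parts we use the following claim. {\em If $1\le i\le J$ and $\Phi\ge Mv_{i-1}+2k^2$ at a stopping time no later than $T/2$, then $j_k\ge i$.}

To prove it, note that by (\ref{eq:noloss}) the potential stays above $Mv_{i-1}$ for the rest of the round. Let $h$ be the current value of $Mv_i-\Phi$. If $h>k^4$, set $d=\max\{h/2,k^4\}$ and
\[
A=\{\omega\in\Omega:\ Mv_{i-1}<\Phi(\omega)<Mv_i-d\}.
\]
The current plan lies in $A$, and $\Delta\ge d$ on $A$ by (\ref{eq:band}). By Lemma~\ref{l:exit} the chain leaves $A$ within $2k^{12}M$ steps. It must leave upwards, so the new value of $h$ is at most $d$.

Initially $h=O(M)$. After $O(\log M)\le k/4$ repetitions we therefore have $h\le k^4$, and these take at most $T/2$ steps. Now (\ref{eq:noloss}) gives $\Phi(\omega_T)\ge Mv_i-2k^4$, which proves the claim.

Part (b) is the claim with $i=j$ at time $0$, because of (\ref{eq:start}) and $M\theta\ge5k^4+2k^2$.

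For part (c) we apply the claim with $i=j+1$. We must show that $\Phi$ reaches $Mv_j+2k^2$ by time $T/2$. Suppose that it is below this value at time $0$. Then
\[
F(x^{k-1})\le v_j+(2k^2+b)/M\le F^*-\theta/2.
\]
Consider the function $G(x)=\nabla F(x)\cdot(\vec r(m_0)-x)$. Since the seed is good and $F$ is concave,
\[
G(x^{k-1})\ge\nabla F(x^{k-1})\cdot(\gamma^*-x^{k-1})\ge\theta/2.
\]
The function $G$ is Lipschitz on $\Gamma$, uniformly in the seed. So there is a constant $\kappa_1>0$ such that $G(x)\ge\theta/4$ whenever $x\in\Gamma$ and $\|x-x^{k-1}\|\le\kappa_1$. Move from such an $x$ a fraction $\min\{1,\theta/(4\beta D^2)\}$ of the way towards $\vec r(m_0)$. By (\ref{eq:smooth}) this raises $F$ by at least a constant $\kappa_2>0$.

The seed occurs in every plan of $\Omega$. It follows that $\Delta\ge\kappa_2M$ on the set
\[
A=\{\omega:\ \|x(\omega)-x^{k-1}\|\le\kappa_1,\ \Phi(\omega)<Mv_j+2k^2\},
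\]
which contains $\omega_0$. By (\ref{eq:start}) we may apply Lemma~\ref{l:exit} with $d=\kappa_2M$ and $h=6k^4$. The chain thus leaves $A$ within $k^{17}\le T/2$ steps. During that time
\[
\|x-x^{k-1}\|\le(2Kk^{17}+1)D/M<\kappa_1.
\]
So it leaves $A$ by reaching $\Phi\ge Mv_j+2k^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Any prescribed $m\in\cN$ becomes the seed if exactly its members contend for slot $0$, since all subsets of $m$ are feasible. Whatever the past, a seed is therefore good with probability at least $2^{-n}$.

Let $k\ge2k_0$. Consider the event that the conclusions of Lemma~\ref{l:round} hold in every round after $k/2$, and that at least $J$ rounds in $(k/2,k]$ have good seeds. A union bound and the binomial tail bound show that this event has probability $1-O(e^{-\kappa_3k})$ for a constant $\kappa_3>0$. On this event $j_i=J$ for all $i\ge k$. Every frame $t$ of every round $i>k$ then satisfies
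\begin{equation}
F^*-F(S[t])\le7i^4/M_i. \label{eq:inround}
\end{equation}
A frame $t$ of round $i\ge2$ obeys
\begin{equation}
2^{\sqrt i}\le M_{i-1}\le t\le3i^{14}M_i. \label{eq:time}
\end{equation}
So the right side of (\ref{eq:inround}) is at most $21i^{18}/t\le21(\log_2t)^{36}/t$.

Let $\tau$ be the first frame from which (\ref{eq:main}) always holds. If $t$ lies in round $k+1$, then $\Pr[\tau>t]=O(e^{-\kappa_3k})$, and $\log^2t=O(k)$ by (\ref{eq:time}). This gives the tail bound, and in particular $\mathbb E\tau<\infty$.

By (\ref{eq:strong}) and the optimality of $\gamma^*$,
\begin{equation}
\tfrac\alpha2\|S[t]-\gamma^*\|^2\le F^*-F(S[t]), \label{eq:dist}
\end{equation}
so $S[t]\to\gamma^*$ almost surely. By concavity,
\[
F^*-F(\bar S[t])\le\frac{b\tau}{t}+\frac1t\sum_{i\le t}\frac{21(\log_2i)^{36}}{i},
\]
which gives (\ref{eq:avg}).

Finally, in a frame of round $k$ each $e$ has at most $2k$ switches and makes at most $2k$ attempts. By (\ref{eq:time}), $k=O(\log^2t)$. This bounds the numbers of starts and of oracle calls.
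\end{proof}

\section{Lower Bounds}
\label{s:lower}

In this section we assume $(A)$ and $U'>0$. We first observe that the power of $t$ in (\ref{eq:avg}) cannot be improved by any algorithm that ever leaves the network silent for a positive time, for instance during an initial back-off.

\begin{prop}
Suppose that $\cN\ne\{\emptyset\}$. If no link transmits for a total time $\delta$ during the first $t$ frames, then
\[
F^*-F(\bar S[t])\ge\delta\,\nabla F(\gamma^*)\cdot\gamma^*/t,
\]
and $\nabla F(\gamma^*)\cdot\gamma^*>0$.
\end{prop}

\begin{proof}
By concavity the left side is at least the time average of $\nabla F(\gamma^*)\cdot(\gamma^*-\vec r(m))$, where $m$ is the schedule in progress. This quantity is always nonnegative, and it equals $\nabla F(\gamma^*)\cdot\gamma^*$ when $m=\emptyset$. The latter is positive because $U'>0$ and $\gamma^*\ne0$.
\end{proof}

Our second bound concerns ordinary CSMA, the routine {\sc RandAcc} of \cite{AZ}. Take one carrier and unit rate. Link $\ell$ attempts to start at rate $\lambda_\ell>0$ and transmits for an exponential time of mean $\mu_\ell>0$. The stationary probability of a feasible schedule $m$ is then proportional to $\prod_{\ell\in m}\lambda_\ell\mu_\ell$ \cite[Lemma 1]{AZ}. The bottleneck that we use is known from \cite{Zocca,Bouman}; we restate it in terms of the utility gap.

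\begin{prop}
Let the conflict graph be complete bipartite with $w\ge2$ links on each side. Take any fixed parameters whose stationary throughput $\gamma$ satisfies $F^*-F(\gamma)\le\epsilon\le\alpha/32$. In the long run, the number of transmissions per change of the active side is at least
\[
\big(U'(\tfrac12)/(4\epsilon)\big)^{w-1}.
\]
\end{prop}

\begin{proof}
At most $w$ links are active at once, and $\gamma^*_\ell=1/2$ for all $\ell$. From (\ref{eq:strong}),
\[
U'(\tfrac12)\Big(w-\sum_\ell\gamma_\ell\Big)+\tfrac\alpha2\|\gamma-\gamma^*\|^2\le\epsilon.
\]
So every $\gamma_\ell\ge1/4$, and the probability that fewer than $w$ links are active is at most $\epsilon/U'(\frac12)$.

Condition on $\ell$ being active. Each other link on its side is then inactive with probability at most $4\epsilon/U'(\frac12)$. By the product form these events are independent. Hence $\ell$ is alone with conditional probability at most $(4\epsilon/U'(\frac12))^{w-1}$.

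Since $\ell$ stops at a constant rate, this conditional probability is also the fraction of its transmissions whose end leaves the network silent. Every change of the active side requires such an ending.
\end{proof}

On the same graph MMES eventually serves both sides in every frame. At the time when the bound (\ref{eq:main}) reaches $\epsilon$, a frame contains $O(\log^2(1/\epsilon))$ transmissions.

\section{Implementation}
\label{s:imp}

We comment on four matters that arise in the cellular setting of \cite{AZ}.

\paragraph*{Logarithmic utility}
Suppose that $U$ satisfies $(A)$ only on $(0,\infty)$. Suppose also that the links know a number $\gamma_{\min}>0$ with $\gamma^*_\ell>\gamma_{\min}$ for all $\ell$. This plays the role of the bound $q_{\max}$ in assumption $(A2)$ of \cite{AZ}.

Run MMES with $U$ replaced, below $\gamma_{\min}$, by its second-order Taylor polynomial at $\gamma_{\min}$. The new utility satisfies $(A)$. The two objectives agree near $\gamma^*$, so by concavity they have the same maximizer. By (\ref{eq:dist}) they also agree at $S[t]$ once $t$ exceeds both $\tau$ and a constant. Thus (\ref{eq:main}) and the almost sure form of (\ref{eq:avg}) hold for the original utility.

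For $U=\log$, optimality gives $\sum_\ell y_\ell/\gamma^*_\ell\le|\cL|$ for all $y\in\Gamma$. If every link can transmit alone, any positive $\gamma_{\min}<\min\cR/|\cL|$ is therefore valid.

\paragraph*{Power budgets}
A limit on the total power of a basestation couples its carriers, so it falls outside the per-carrier families of \cite{AZ}. Our proof uses only closure under subsets. It therefore covers such limits, provided that the oracle takes them into account.

\paragraph*{Slots of fixed length}
If slots cannot shrink, give each slot unit length and let the frames grow. The sequence of plans has the same distribution as before. A frame of round $i$ then ends at a time $t'\le3i^{14}M_i^2$. By (\ref{eq:inround}), almost surely its gap is eventually $O(\log^{22}t'/\sqrt{t'})$. The exponent is again independent of the network.

\paragraph*{The oracle}
Andrews and Zhang propose several ways to approximate the oracle from channel quality reports. MMES asks the same question of its oracle as MMUO does. Like their theorem, ours assumes exact answers and continuous back-off times. We prove nothing about sensing errors or clock drift.

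\section{Previous Work}
\label{s:prev}

The related work falls into three groups.

\paragraph*{Utility-optimal CSMA}
Gaps of the form (\ref{eq:old}) appear in \cite{JW,Liu,JSSW} for one carrier and in \cite{PYLC,AZ} for several. Algorithms based on the Bethe approximation \cite{Yun,Swamy} avoid slow mixing, at the cost of an approximation error on general networks. Ramakrishnan and Ramaiyan \cite{RR} approach the optimum with completely uncoupled dynamics that do not use carrier sensing. For a central scheduler with random channel states and a smooth utility, Neely \cite{Neely} obtains convergence time $O(\epsilon^{-1}\log(1/\epsilon))$. Theorem~\ref{t:main} attains the same power of $\epsilon$ in a static network with no scheduler and no messages. We know of no earlier result of this kind for general feasibility regions.

\paragraph*{Schedules with memory}
The closest algorithm to ours is the virtual multi-channel CSMA of Huang and Lin \cite{HL}. It maintains many schedules at once and comes arbitrarily close to the optimum under the protocol interference model. We take from it the idea of a Gibbs weight on the utility of a whole tuple of schedules. The delayed CSMA of Kwak, Lee and Eun \cite{KLE} updates each slot from its state one period earlier. Chaporkar and Proutiere \cite{CP} use multi-slot frames to reach prescribed target rates under SINR interference. Desynchronization protocols \cite{Desync,PHS} move the boundaries of periodic transmissions in response to beacons. What MMES adds is to conserve the number of endpoints within a Gibbs sampler and to combine this with random seeds.

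\paragraph*{Proof techniques}
Random candidate schedules go back to Tassiulas \cite{Tassiulas}. The finiteness of the values $v(\cM)$ is the classical reason that simplicial decomposition terminates \cite{Hohenbalken}. Lemma~\ref{l:transfer} is a discrete relative of the pairwise Frank--Wolfe step \cite{LJ}, and Beck and Shtern \cite{BS} used Hoffman's bound in the analysis of related steps. Lemma~\ref{l:exit} adapts the canonical path method \cite{DS} and the $L^2$ contraction argument for nonreversible chains \cite{Fill}.

\section{Conclusion}

We have shown that synchronized links with an ideal feasibility oracle can solve the multi-carrier, multi-rate utility problem exactly, for smooth and strongly concave utilities. The gap in frame $t$ is eventually $\tilde O(1/t)$ on every fixed network, and each frame needs only polylogarithmically many channel accesses. It remains open to find natural classes of networks on which the transient is short, and to allow imperfect sensing and timing.

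\end{document}
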